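# Optimal Rates for Conditional Quantile Derivatives When Only Individual Responses Are Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the gradient of a conditional quantile function can be estimated when smoothness is assumed of individual responses and not of the quantiles. The model is $Y=M(X)$, where $M$ is a random function in a Hölder ball of order $s>1$ on $[0,1]^d$, independent of $X$. Responses may cross, and heterogeneity may be infinite dimensional. The design density and the conditional density are bounded, and bounded away from zero on the relevant ranges. These conditions alone admit no uniformly consistent estimator, however large $s$ is. Consistency is restored if individual slopes satisfy a small-ball condition with exponent $\kappa>0$, imposed conditionally on higher derivatives when $s>2$. The minimax integrated absolute error over interior covariate values and quantile levels is found up to constants for all $s>1$, $d\ge1$ and $\kappa\in[0,d]$. For $d=\kappa=1$ it is $n^{-(s-1)/\max\{4s+2,\,6s-2\}}$, so bounded curvature yields $n^{-1/10}$ in place of the classical $n^{-1/5}$. In every case the rate is slower than $n^{-1/4}$.

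JEL Classification: C14, C21

KEYWORDS: Quantile derivatives, nonseparable models, minimax rates, velocity averaging

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=M(X),\qquad X\in[0,1]^d, \tag{1}$$
and $M$ is a random function independent of $X$. Each individual has a response function, which is observed at a single point. Write $q(\alpha,x)$ for the $\alpha$-quantile of $M(x)$, which is the conditional quantile of $Y$ given $X=x$. The object of this paper is the gradient $\nabla_xq(\alpha,x)$.

This gradient matters because of what it says about individuals. Hoderlein and Mammen [2007] showed, without monotonicity in the unobservables, that it is the average marginal effect among those at the $\alpha$-quantile:
$$\nabla_xq(\alpha,x)=v(q(\alpha,x),x),\qquad v(y,x)\equiv E[\nabla M(x)\mid M(x)=y]. \tag{2}$$
See also Sasaki [2015]. The theory of estimation, however, assumes that the conditional quantiles or the conditional distribution are themselves smooth [Chaudhuri 1991, Hoderlein and Mammen 2009, Guerre and Sabbah 2012, Belloni et al. 2019]. Goh [2012], whose estimator is the starting point here, assumes six derivatives of $q(\alpha,\cdot)$.

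Smooth individuals need not produce smooth quantiles once their responses cross. Goh's second simulation model, $Y=1+4X-3X^2+\sin(X)U$, illustrates the point. Every response is analytic, but the quantile contains the term $|\sin x|\Phi^{-1}(\alpha)$, which has a corner unless $\alpha=1/2$. With richer heterogeneity, crossings can occur everywhere and at every scale. The question is then whether $\nabla_xq$ can be learned from assumptions on individuals alone, and how fast.

This paper answers the question for integrated absolute error. Suppose that $M$ lies in a Hölder ball of order $s>1$, and that the design and conditional densities obey the usual upper and lower bounds. The answer then depends on how dispersed the slopes are. For $s\le2$ the relevant condition is
$$P\{M(x)\in I,\ |\nabla M(x)-b|\le r\}\le\Lambda|I|\,r^\kappa \tag{3}$$
for all intervals $I$ and all $x,b,r$. For $s>2$ it is imposed conditionally on the higher derivatives of $M$ at $x$. The value $\kappa=0$ only bounds the density of the level, while $\kappa=d$ bounds the joint density of level and slope. There are three findings.

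1. If $\kappa=0$, no estimator is uniformly consistent, whatever $s$ may be.
2. If $\kappa>0$, dispersion of slopes smooths the quantiles by a fractional amount, and the minimax rate is polynomial. It is obtained without logarithmic gaps. Its exponent is always below $\kappa/(4\kappa+2)$, whereas the classical exponent $(s-1)/(2s+d)$ of Stone [1982] tends to $1/2$.
3. The two sides of (2) pose different statistical problems. For some $(s,d,\kappa)$, the marginal effect at a given rank is harder to estimate, by a power of $n$, than the marginal effect at a given outcome.

The closest statistical work assumes regularity of the object estimated. Schmidt-Hieber and Zamolodtchikov [2024] and Park et al. [2026] obtain Wasserstein rates for conditional laws that vary regularly with $x$. The preprint *Minimax Estimation of Velocity Fields from Snapshots and Trajectories* [2026] estimates the velocity field of a curve of distributions, the analogue of $v$, when that field is smooth. Work on random coefficients targets the coefficient density in a linear model [Hoderlein et al. 2010]. None of these gives rates for (2) under conditions on $M$ alone.

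Several ideas are borrowed. The smoothing mechanism is the velocity averaging of kinetic theory [Golse et al. 1988, DiPerna et al. 1991]. The tilted packets in the lower bound have the geometry of curvelets when $s=2$ [Candès and Donoho 2004]. Mixtures over response functions have been fitted, with Gaussian noise, by Jiang and Guntuboyina [2021] and Yao et al. [2025]. Differentiating a preliminary estimate with a kernel follows Goh [2012], although here each scale of the response needs its own bandwidth.

Section 2 constructs the estimator, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The appendix contains the regularity conditions and all proofs.

## 2 The estimator

Let $F(y|x)$ and $f(y|x)$ be the distribution function and density of $M(x)$, and put $J=vf$. Formally $J=-\nabla_xF$, so $v$ is a ratio of derivatives of $F$. The estimator splits $F$ into frequency bands in $y$, fits each band and differentiates the fits.

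Fix $\mathcal A=[\alpha_0,1-\alpha_0]$ with $0<\alpha_0<1/2$. Fix closed cubes $\mathcal X$ and $\mathcal X'\subset(0,1)^d$, with $\mathcal X$ in the interior of $\mathcal X'$. A fixed bounded linear operator extends each response to a function of period $2\pi$ in every variable. The extensions lie in the periodic $C^s$ ball $\mathcal H$ of some radius $L\ge1$.

Let $k$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes off $[-2,2]$. Put $K(z)=\prod_ik(z_i)$, $k_\delta=\delta^{-1}k(\cdot/\delta)$ and $K_t=t^{-d}K(\cdot/t)$. Define
$$G(w)=\int_{-\infty}^wk,\qquad \Psi(w)=G(w)-G(w/2).$$
Then $\Psi$ is a Schwartz function with spectrum in $\{1/2\le|\omega|\le2\}$. With $\delta_j=2^{-j}$, set
$$Z_0(y,a)=G(y-a)-G(y),\qquad Z_j(y,a)=\Psi\Big(\frac{y-a}{\delta_j}\Big)\ \ (j\ge1),\qquad F_j(y|x)=EZ_j(y,M(x)).$$
The sums telescope, and their partial sums are the convolutions of $F$, $f$ and $J$ with $k_{\delta_j}$. Hence, in $L^2$,
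$$F-G=\sum_{j\ge0}F_j,\qquad f=k+\sum_{j\ge0}\partial_yF_j,\qquad J=-\sum_{j\ge0}\nabla_xF_j. \tag{4}$$

Let $c_0=1/(4L)$ and $t_j=\min\{c_0\delta_j,(\delta_j/n)^{1/(2s+d)}\}$. Each $F_j$ is estimated in one of three ways.

- *Zero fit.* Set $\hat F_j=0$.
- *Series fit.* Append the pair $(x,0)$ to the pairs $(X_i,Z_j(y,Y_i))$. Regress on trigonometric polynomials of degree at most $2/t_j$ in each variable. Let $\hat F_j(y|x)$ be the fitted value at $x$.
- *Mixture fit.* For a resolution $t$, consider the functions $u(y,x)=\delta_j^{-1}\int Z_j(y,m(x))\,\Pi(dm)$, where $\Pi$ is a probability measure on $\mathcal H_t=\{K_t*m:m\in\mathcal H\}$. Retain those with $\sup_{x\in\mathcal X'}\int u^2dy\le C_0$, for a large constant $C_0$. Set $\hat F_j=\delta_j\hat u$, where $\hat u$ minimises
$$\sum_{i:X_i\in\mathcal X'}\int\{u(y,X_i)-\delta_j^{-1}Z_j(y,Y_i)\}^2dy. \tag{5}$$

The choice among these, and of $t$, is nonrandom and is given in Appendix C.3. All but finitely many fits are zero. Now put
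$$\hat f=k+\sum_j(k_{\delta_j/2})'*_y\hat F_j,\qquad \hat J(y,x)=-\sum_j\int_{\mathcal X'}\nabla K_{t_j}(x-x')\hat F_j(y|x')\,dx'.$$
Let $\hat v_n=\hat J/\hat f$, with coordinates truncated to $[-\Lambda,\Lambda]$, and let $\hat v_n=0$ where $\hat f\le0$.

Finally, project $G+\sum_j\hat F_j(\cdot|x)$, in $L^2[-\Lambda,\Lambda]$, onto the distribution functions on that interval with density at most $\bar f$. Here $\bar f$ is the bound on $f$ from Appendix A. Call the projection $\tilde F$ and its quantile function $\hat q$. The estimator of $\nabla_xq$ is
$$\hat\theta_n(\alpha,x)=\hat v_n(\hat q(\alpha,x),x).$$
The design density is never estimated. When $\kappa=0$, both estimators are taken to be zero.

## 3 Main results

Throughout, $s>1$, $d\ge1$ and $0\le\kappa\le d$. Define
$$\sigma_\kappa=\frac{\kappa(s-1)}{2s},\qquad \Delta_\kappa=n^{-1/(1+d/s+4\sigma_\kappa)}.$$
Let $\|\cdot\|$ and $\|\cdot\|_{\mathcal X}$ be the Lebesgue $L^2$ norms on $\mathbb R\times\mathcal X'$ and $\mathbb R\times\mathcal X$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $s,d,\kappa,\Lambda,\alpha_0$ and the two cubes.

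The first result measures the smoothness that dispersion creates.

**Proposition 1.** *Suppose Assumptions 1 and 2 of Appendix A hold with $\kappa<2s$. For $j\ge1$ and $0<t\le\delta_j^{1/s}$,*
$$\|F_j\|\lesssim\delta_j^{1+\sigma_\kappa},\qquad \big\|F_j-EZ_j(y,K_t*M(x))\big\|\lesssim t^s\min\{1,(\delta_j/t)^{\kappa/2}\}.$$

For $s=2$ and $d=\kappa=1$, the first bound is the quarter derivative familiar from kinetic theory. The minimax rates are expressed through
$$r_n=n^{-\frac{s-1}{2s+d}}+\Delta_\kappa^{\sigma_\kappa}=n^{-\frac{s-1}{2s+d}}+n^{-\frac{\kappa(s-1)}{2(s+d)+4\kappa(s-1)}},$$
$$w_n=n^{-\frac{s}{2s+d}}+\Delta_d^{1+\sigma_d}=n^{-\frac{s}{2s+d}}+n^{-\frac{(d+2)s-d}{(4d+2)s-2d}}.$$

Let $\mathcal P$ be the class of models (1) satisfying Assumptions 1–3. Let $\mathcal P_+$ be the subclass that also satisfies Assumption 4, a lower bound on the conditional density. In both theorems $\Lambda$ is any sufficiently large fixed constant, $n\to\infty$, and the infimum is over all estimators.

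**Theorem 1 (marginal effects by outcome).**
$$\inf_{\hat v}\sup_{\mathcal P}E\int_{\mathcal X}\int|\hat v(y,x)-v(y,x)|\,f(y|x)\,dy\,dx\ \asymp\ r_n .$$
*The estimator $\hat v_n$ attains this rate. The same statement holds over $\mathcal P_+$.*

**Theorem 2 (quantile derivatives).**
$$\inf_{\hat\theta}\sup_{\mathcal P_+}E\int_{\mathcal X}\int_{\mathcal A}|\hat\theta(\alpha,x)-\nabla_xq(\alpha,x)|\,d\alpha\,dx\ \asymp\ r_n+w_n^{\sigma_\kappa}.$$
*The estimator $\hat\theta_n$ attains this rate. In particular, uniformly consistent estimation over $\mathcal P_+$ is possible if and only if $\kappa>0$.*

**Remark 1.** Crossing responses can make $v$ oscillate with amplitude $\delta^{\sigma_\kappa}$ at wavelength $\delta$. At wavelength $\Delta_\kappa$ these oscillations can no longer be recovered, which gives the second term of $r_n$. The preliminary quantile $\hat q$ has error of order at most $w_n$. Even a known oscillation of wavelength $w_n$ cannot be assigned to the correct rank, which gives the extra term in Theorem 2.

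**Remark 2.** The lower bounds use a known uniform design. The upper bounds hold for every measurable design density between $1/\Lambda$ and $\Lambda$. Ignorance or roughness of the design therefore costs only a constant.

**Remark 3.** The usual bias and variance calculation for a function of $d+1$ variables with smoothness $\sigma_\kappa$ gives $n^{-\sigma_\kappa/(2\sigma_\kappa+d+1)}$. For $0<\kappa<d$ this is polynomially larger than $\Delta_\kappa^{\sigma_\kappa}$. The mixture fit makes up the difference by using the fact that $F_j$ is an average of functions concentrated near smooth surfaces.

**Remark 4.** The theorems concern worst cases. If responses never cross, the quantile curves are themselves responses and inherit their smoothness. The case $\kappa=0$ shows that once this rank invariance is dropped, smoothness and density bounds cannot replace it.

## 4 Examples

*Random coefficients.* Let $M(x)=A+B\cdot x+m(x,U)$, with $A$, $B$ and $\|m(\cdot,U)\|_{C^s}$ bounded and $U$ of any dimension. Suppose $(A,B_1,\dots,B_\kappa)$ has a bounded density given $U$ and the other slopes. Then Assumptions 1 and 2 hold, and $\kappa$ counts the continuously distributed slopes.

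*One covariate.* For $d=\kappa=1$ the exponents of $1/n$ are as follows.

| $s$ | Smooth quantiles | Theorem 1 | Theorem 2 |
|---|---|---|---|
| general | $\frac{s-1}{2s+1}$ | $\frac{s-1}{6s-2}$ | $\frac{s-1}{\max\{4s+2,\,6s-2\}}$ |
| $3/2$ | $1/8$ | $1/14$ | $1/16$ |
| $2$ | $1/5$ | $1/10$ | $1/10$ |
| $3$ | $2/7$ | $1/8$ | $1/8$ |
| $s\to\infty$ | $1/2$ | $1/6$ | $1/6$ |

*Several covariates.* For $s=2$ and $\kappa=d=1,\dots,5$, the exponents in both theorems are $1/10$, $1/8$, $3/22$, $1/8$ and $1/9$. Adding covariates with dispersed effects first improves the rate, and the classical rate takes over from $d=4$. The second term of $w_n$ can also be decisive: it determines the rate in Theorem 2 when $\kappa=1$, $d\ge5$ and $s$ is large.

## 5 Conclusion

When individual responses may cross, the precision attainable for quantile derivatives depends on the dispersion of marginal effects as well as on smoothness. This paper has found that precision for integrated absolute error, exogenous covariates and bounded Hölder norms. The estimators use $s$, $\kappa$ and $\Lambda$, and no claim is made about efficient computation of the mixture fit. Adaptation to these parameters is left open. So is the exact rate for $s>2$ when (3) is assumed without conditioning on higher derivatives.

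## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* 213, 4–29.

Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Communications on Pure and Applied Mathematics* 57, 219–266.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics* 19, 760–777.

DiPerna, R. J., Lions, P.-L. and Meyer, Y. (1991). $L^p$ regularity of velocity averages. *Annales de l'Institut Henri Poincaré C* 8, 271–287.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76–102.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1, 59–79.

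Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Goh, S. C. (2012). Design-adaptive nonparametric estimation of conditional quantile derivatives. Manuscript, University of Wisconsin-Milwaukee.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76, 110–125.

Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* 28, 87–129.

Hoderlein, S., Klemelä, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* 26, 804–837.

Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75, 1513–1518.

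Hoderlein, S. and Mammen, E. (2009). Identification and estimation of local average derivatives in non-separable models without monotonicity. *Econometrics Journal* 12, 1–25.

Jiang, H. and Guntuboyina, A. (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

*Minimax Estimation of Velocity Fields from Snapshots and Trajectories* (2026). arXiv:2612.36014.

Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

Sasaki, Y. (2015). What do quantile regressions identify for general structural functions? *Econometric Theory* 31, 1102–1116.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Generative modelling via quantile regression. arXiv:2409.04231.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

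Yao, R., Nitanda, A., Chen, X. and Yang, Y. (2025). Learning density evolution from snapshot data. arXiv:2502.17738.

# Appendix

## A Regularity conditions

Let $\ell=\lceil s\rceil-1$. The norm $\|m\|_{C^s}$ is the largest of the sup norms of $D^\beta m$, $|\beta|\le\ell$, and the $(s-\ell)$-Hölder constants of $D^\beta m$, $|\beta|=\ell$. Put $H(x)=(D^\beta M(x))_{2\le|\beta|\le\ell}$, which is empty when $s\le2$.

**Assumption 1 (Responses).** $M$ is independent of $X$, and $\|M\|_{C^s}\le\Lambda$ almost surely.

**Assumption 2 (Dispersion).** For each $x\in[0,1]^d$ there is a measure $\nu_x$ of mass at most $\Lambda$ such that
$$P\{M(x)\in I,\ |\nabla M(x)-b|\le r,\ H(x)\in D\}\le|I|\,r^\kappa\,\nu_x(D)$$
for all intervals $I$, vectors $b$, radii $r>0$ and Borel sets $D$.

**Assumption 3 (Design).** $X$ has a density $g$ with $1/\Lambda\le g\le\Lambda$ on $[0,1]^d$.

**Assumption 4 (Conditional density).** For each $x$, $f(y|x)\ge1/\Lambda$ for almost every $y$ in $I_x=[q(\alpha_0/2,x),\,q(1-\alpha_0/2,x)]$.

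**Remark 5.** For $s\le2$, Assumption 2 is (3). In general it holds if (3) holds conditionally on $H(x)$, even with a constant that is only bounded in mean. Since slopes are bounded, it implies $f\le\bar f\equiv\Lambda(\sqrt d\Lambda)^\kappa$. It also implies the same condition with any smaller $\kappa$ and a larger constant.

**Remark 6.** Identity (2) holds almost everywhere under Assumptions 1 and 2. Each $q(\alpha,\cdot)$ inherits the Lipschitz bound of $M$. By the theorems of Rademacher and Fubini, at almost every $x$ the gradient exists for almost every $\alpha$. At such an $x$, differentiate $\int_0^1\phi(q(\alpha,x))d\alpha=E\phi(M(x))$ for $\phi\in C^1$. This gives
$$\int_0^1\phi'(q)\{\nabla_xq-v(q,x)\}\,d\alpha=0 .$$
Since $M(x)$ has no atoms, $\alpha$ is a continuous function of $q(\alpha,x)$, and (2) follows.

The proofs use symmetrisation, the Sudakov–Fernique comparison, Dudley's entropy bound and two further facts, all found in Giné and Nickl [2016]. A $C^s$ ball has sup-norm entropy $O(\varepsilon^{-d/s})$. For $N$ functions bounded by $B$ with second moments at most $V$,
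$$E\max_\phi|(P_n-P)\phi|\lesssim\sqrt{V\log(2N)/n}+B\log(2N)/n. \tag{6}$$

Write $\Omega(w)=(1+w^2)^{-1}$ and $\Omega_\delta=\delta^{-1}\Omega(\cdot/\delta)$. Note that $\Omega(w+w')\le2(1+w'^2)\Omega(w)$. Because $f\le\bar f$,
$$\int\{E\,\Omega_\delta(y-M(x))\}^2dy\lesssim1\qquad(x\in[0,1]^d). \tag{7}$$

## B Proof of Proposition 1

### B.1 Preliminaries

Write $\delta=\delta_j$, $R=t/\delta$ and $\lambda=t^s/\delta\le1$. For the first claim take $t=\delta^{1/s}$ and $U=Z_j(y,M(x))$. For the second take $U=Z_j(y,M(x))-Z_j(y,K_t*M(x))$.

All moments of $K$ of positive order vanish, so $\|D^\beta(K_t*M-M)\|_\infty\lesssim t^{s-|\beta|}$ for $|\beta|\le\ell$. In both cases, therefore, $|U|\lesssim t^s\Omega_\delta(y-M(x))$, and (7) gives $\|EU\|\lesssim t^s$. It remains to prove
$$\|EU\|\lesssim t^sR^{-\kappa/2} \tag{8}$$
for large $R$. Since $R\le t^{1-s}$, the bandwidth $t$ is then small.

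Fix $x_0\in\mathcal X'$ and write $x=x_0+tz$. This point lies in $[0,1]^d$ for $z\in Q=[-3,3]^d$. Round down to integers the nonconstant Taylor coefficients of $z\mapsto M(x_0+tz)/\delta$ at zero. This gives
$$M(x_0+tz)/\delta=a+i\cdot z+p(z)+e(z),\qquad \|e\|_{C^s(Q)}\lesssim1, \tag{9}$$
where $a=M(x_0)/\delta$, $i\in\mathbb Z^d$, and $p$ has integer coefficients and terms of degrees $2,\dots,\ell$ only. The function $K_t*M$ has the same representation with a remainder $e'$ satisfying $\|e-e'\|_{C^s(Q)}\lesssim\lambda$.

Let $E_{ip}$ be the event that $i$ and $p$ occur, and let $P_p=\sum_iP(E_{ip})$. For the moment fix $p$, and use the coordinate $w=y/\delta-p(z)$. Define
$$\mu_i(w)=E[\Omega(w-a);E_{ip}],\qquad \mu_S(z,w)=\sum_{i\in S}\mu_i(w-i\cdot z),$$
where $S$ is a dyadic cube of $\mathbb Z^d$ with side $2^l$, $l\ge0$.

### B.2 First step: The use of dispersion

Let $z\in Q$. On $\bigcup_{i\in S}E_{ip}$, representation (9) has three consequences.

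- The level satisfies $M(x)/\delta=a+i\cdot z+p(z)+O(1)$.
- The gradient $\nabla M(x)$ lies in a fixed ball of radius $O(2^l/R)$.
- The vector $H(x)$ lies in the set $D_{x,p}$ defined by $|\delta^{-1}t^{|\beta|}H_\beta-D^\beta p(z)|\le C$ for $2\le|\beta|\le\ell$.

Apply Assumption 2 at $x$ to intervals of length $\delta$ and sum the weights $\Omega$. This yields
$$\Gamma_p(z)\equiv\sup_{l,S,w}\frac{\mu_S(z,w)}{\delta(2^l/R)^\kappa}\lesssim\nu_x(D_{x,p}).$$
The derivatives of $p$ of orders $2,\dots,\ell$ at $z$ determine its coefficients through a uniformly bounded linear map. The sets $D_{x,p}$ therefore have bounded overlap as $p$ varies, and
$$\sum_p\Gamma_p(z)\lesssim1\qquad(z\in Q). \tag{10}$$

Put $P_S=\sum_{i\in S}P(E_{ip})$, so that $\int\mu_S\,dw=\pi P_S$. Then
$$\int\mu_S(z,w)^2dw\lesssim\delta R^{-\kappa}P_S\times\begin{cases}2^{l\kappa}\Gamma_p(z),&z\in Q,\\ 2^{ld}\Gamma_p(0),&z\notin Q.\end{cases} \tag{11}$$
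The second line uses Cauchy–Schwarz over $i\in S$ and the bound $\mu_i\le\delta R^{-\kappa}\Gamma_p(0)$.

### B.3 Second step: Orthogonality of different slopes

Let $\chi$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Regard $U$ as a function of $(z,w)$ and put
$$\tilde U_i(z,w)=\chi(z)\,E[U(z,w+i\cdot z);E_{ip}].$$
Inside the expectation stands $\Psi(w-a-e(z))$, or its difference with $\Psi(w-a-e'(z))$. Hence $\|\tilde U_i(\cdot,w)\|_{C^s}\lesssim\lambda\mu_i(w)$.

Convolving in $z$, write $\tilde U_i=\sum_{l\ge0}\tilde U_{il}$, where $\tilde U_{i0}=K*\tilde U_i$ and $\tilde U_{il}=(K_{2^{-l}}-K_{2^{1-l}})*\tilde U_i$. The vanishing moments and rapid decay of $K$ give
$$|\tilde U_{il}(z,w)|\lesssim\lambda\mu_i(w)\times\begin{cases}2^{-ls},&z\in Q,\\(2^l|z|)^{-d},&z\notin Q.\end{cases}$$

Let $U_{il}(z,w)=\tilde U_{il}(z,w-i\cdot z)$. Its Fourier transform is supported where
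$$1/2\le|\omega|\le2,\qquad |\xi+\omega i|_\infty\le2^{l+1}.$$
A given frequency $(\xi,\omega)$ is thus shared by a bounded number of cubes $S$ of side $2^l$. Plancherel's theorem and (11) give
$$\Big\|\sum_iU_{il}\Big\|_2^2\lesssim\sum_S\Big\|\sum_{i\in S}U_{il}\Big\|_2^2\lesssim\lambda^2\delta R^{-\kappa}P_p\Big\{2^{-l(2s-\kappa)}\int_Q\Gamma_p+2^{-ld}\Gamma_p(0)\Big\}.$$

### B.4 Conclusion

Take square roots and sum over $l$, using $\kappa<2s$. Then sum over $p$ by Cauchy–Schwarz, using (10) and $\sum_pP_p=1$. The shift by $p(z)$ preserves Lebesgue measure, so
$$\iint(\chi\,EU)^2\,dz\,d(y/\delta)\lesssim\lambda^2\delta R^{-\kappa}.$$
Return to the variables $(x,y)$ and cover $\mathcal X'$ by $O(t^{-d})$ cells. This gives $\|EU\|^2\lesssim\lambda^2\delta^2R^{-\kappa}$, which is (8). ∎

## C Proofs of Theorems 1 and 2: Upper bounds

The targets are bounded, so the case $\kappa=0$ is trivial. Assume $\kappa>0$. Let $\bar\kappa$ be the largest number in $(0,\kappa]$ with
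$$\bar\kappa(d+4-2s)\le2(s+d). \tag{12}$$
Write $\bar\sigma=\sigma_{\bar\kappa}$ and $\bar\Delta=\Delta_{\bar\kappa}$. If $\bar\kappa<\kappa$, equality holds in (12), and then $\bar\Delta^{\bar\sigma}=n^{-(s-1)/(2s+d)}$. So $\bar\Delta^{\bar\sigma}\le r_n$ in all cases.

Also $\bar\kappa<2s$. This is clear if $s>d/2$. Otherwise it follows from (12) and
$$s(d+4-2s)-(s+d)=(s-1)(d-2s)+s>0.$$
By Remark 5, Proposition 1 therefore applies with $\bar\kappa$.

### C.1 Preliminaries

**Lemma 1.** *For $j\ge0$, $0<t\le c_0\delta_j$ and $x\in[0,1]^d$, with convolution in $x$,*
$$\|K_t*F_j-F_j\|_{L^2(dy)}+t\,\|\nabla_x(K_t*F_j-F_j)\|_{L^2(dy)}\lesssim t^s.$$

*Proof.* Write $\delta=\delta_j$. Let $U=\phi((y-m(x))/\delta)$, with $\phi\in\{G,\Psi\}$ and $m\in\mathcal H$. Put $a=(y-m(x))/\delta$ and $b=t\nabla m(x)/\delta$, so that $|b|_\infty\le1/4$. Taylor's theorem gives
$$\{y-m(x+tz)\}/\delta=a-b\cdot z-p(z)+O(t^s|z|^s/\delta),$$
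where $p$ is a polynomial with $p(0)=0$ and coefficients $O(t^2/\delta)=O(t)$. Expanding $\phi$ in powers of $p$,
$$U(y,x+tz)=\sum_{i=0}^{\ell}\frac{(-p(z))^i}{i!}\phi^{(i)}(a-b\cdot z)+O\big(t^s\delta^{-1}\Omega(a)(1+|z|)^C\big).$$
As a function of $z$, the sum has polynomial growth and spectrum in $[-1/2,1/2]^d$. Its integral against $K$ is therefore its value at zero, namely $\phi(a)$. Hence
$$|K_t*U-U|\lesssim t^s\Omega_\delta(y-m(x)).$$

For the gradient, write $U-K_t*U=\sum_{l\ge0}U_l$ with $U_l=(K_{t2^{-l-1}}-K_{t2^{-l}})*U$. Since $U_l=K_{t2^{-l-2}}*U_l$, the last display implies $|\nabla_xU_l|\lesssim(t2^{-l})^{s-1}\Omega_\delta(y-m(x))$. Sum over $l$, average over $m=M$ and apply (7). ∎

Combine Lemma 1 with Young's inequality and the rapid decay of $K$, which controls the part of the convolution outside $\mathcal X'$. For any $\hat F_j$ and any $t\le c_0\delta_j$,
$$\Big\|\int_{\mathcal X'}\nabla K_t(x-x')\hat F_j(y|x')\,dx'-\nabla_xF_j\Big\|_{\mathcal X}\lesssim t^{-1}\|\hat F_j-F_j\|+t^{s-1}. \tag{13}$$

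### C.2 First step: The fits at one scale

Write $\delta=\delta_j$ and $\epsilon=(n\delta^{1+d/s})^{-1}$.

**Lemma 2.** *The series fit satisfies $E\|\hat F_j-F_j\|^2\lesssim\delta/(nt_j^d)$.*

*Proof.* The argument is a leave-one-out calculation in the manner of Forster and Warmuth [2002]. Add an independent observation $(X_{n+1},Y_{n+1})$. Let $\mathsf P$ be the projection matrix for all $n+1$ design points, whose rank is $O(t_j^{-d})$. With $\mathbf Z=(Z_j(y,Y_i))_{i\le n+1}$,
$$\hat F_j(y|X_{n+1})=(\mathsf P\mathbf Z)_{n+1}-\mathsf P_{n+1,n+1}\mathbf Z_{n+1}.$$
By exchangeability, the mean squared error of the first term equals the average in-sample error.

The function $K_{t_j}*F_j(y|\cdot)$ lies in the regression space. By Lemma 1, the squared bias integrated over $y$ is therefore $O(t_j^{2s})$. Since $\int Z_j^2dy\lesssim\delta$, the integrated variance is $O(\delta/(nt_j^d))$. The second term obeys the same bound because $E\mathsf P_{n+1,n+1}^2\le E\mathsf P_{n+1,n+1}\lesssim1/(nt_j^d)$. Finally, $t_j^{2s}\le\delta/(nt_j^d)$ and $g\ge1/\Lambda$. ∎

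For $0<\tau\le1$, put $S(\tau)=1$ if $s>d/2$, and $S(\tau)=\tau^{s-d/2}\log(e/\tau)$ otherwise. Define
$$B_j(\tau)=\min\{\tau^s,\ \delta^{\bar\sigma}\tau^{s-\bar\kappa/2}\}+\epsilon^{1/4}S(\tau)^{1/2},\qquad \tau_0=\epsilon^{1/(2s+d)}.$$

**Lemma 3.** *Let $j\ge1$, $\epsilon\le1$ and $0<\tau\le1$. The mixture fit with $t=\max(\tau,\tau_0)\,\delta^{1/s}$ satisfies $E\|\hat F_j-F_j\|^2\lesssim\delta^2B_j(\tau)^2$.*

*Proof.* The function $S$ is nonincreasing and $\tau_0^s\le\epsilon^{1/4}S(\tau_0)^{1/2}$. So $B_j(\tau_0)\le2B_j(\tau)$ for $\tau<\tau_0$, and it suffices to treat $\tau\ge\tau_0$.

The function $u^*=\delta^{-1}EZ_j(y,K_t*M(x))$ is admissible by (7), if $C_0$ is large. By Proposition 1, $\|u^*-F_j/\delta\|$ is bounded by a multiple of the first term of $B_j(\tau)$. Up to a term free of $u$, criterion (5) is $nP_n\ell_u$, where
$$\ell_u=1\{X\in\mathcal X'\}\int\{u(y,X)^2-2u(y,X)\,\delta^{-1}Z_j(y,Y)\}\,dy.$$
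Up to a constant, $P\ell_u$ is the squared $g$-weighted distance from $u$ to $F_j/\delta$. Hence
$$E\|\hat u-F_j/\delta\|^2\lesssim\|u^*-F_j/\delta\|^2+E\sup_u(P-P_n)\ell_u. \tag{14}$$

Let $\mathcal E_l$ be one plus the sup-norm entropy of $\mathcal H_t$ at radius $2^{-l}\delta$. The two parts of $\ell_u$ are bounded separately.

*Linear part.* Its supremum over mixtures is at most its supremum over single functions $m\in\mathcal H_t$. The corresponding summands are
$$\phi_m=1\{X\in\mathcal X'\}\,\delta^{-1}\Theta\big((Y-m(X))/\delta\big),$$
where $\Theta$, the autocorrelation of $\Psi$, is a Schwartz function. Thus $|\phi_m|\lesssim\Omega_\delta(Y-m(X))$. If $\|m-m'\|_\infty\lesssim2^{-l}\delta$, then $|\phi_m-\phi_{m'}|\lesssim2^{-l}\Omega_\delta(Y-m(X))$. The envelope is at most $1/\delta$ and has second moment $O(1/\delta)$. Chaining with (6) bounds the expected supremum by a multiple of
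$$\sum_{l\ge0}2^{-l}\Big\{\sqrt{\mathcal E_l/(n\delta)}+\mathcal E_l/(n\delta)\Big\}. \tag{15}$$

*Quadratic part.* Symmetrise with Gaussian multipliers. On admissible functions, $u(\cdot,x)\mapsto\int u^2dy$ is Lipschitz in $L^2(dy)$. Sudakov–Fernique therefore gives the bound
$$Cn^{-1}E\sup_u\sum_{i:X_i\in\mathcal X'}\int u(y,X_i)\,dW_i(y),$$
with independent white noises $W_i$. This process is linear in $u$, so single functions $m$ again suffice. Its canonical metric is at most $C(n/\delta)^{1/2}\min\{1,\|m-m'\|_\infty/\delta\}$. Dudley's bound gives (15) once more.

It remains to evaluate (15). Let $l_0$ be the least $l\ge0$ with $2^{-l}\le\tau^s$. For $l\le l_0$, the Hölder entropy bound gives
$$\mathcal E_l/(n\delta)\lesssim\epsilon2^{ld/s}\lesssim\epsilon\tau^{-d}\le1.$$
Since $\mathcal H_t$ lies in a space of dimension $O(t^{-d})$, for $l>l_0$ one has $\mathcal E_l/(n\delta)\lesssim\epsilon\tau^{-d}(1+l-l_0)$. So (15) is at most
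$$C\epsilon^{1/2}\sum_{l\le l_0}2^{l(d/(2s)-1)}\lesssim\epsilon^{1/2}S(\tau).$$
Substitution in (14) proves the lemma. ∎

### C.3 Second step: Summation over scales

At $j=0$ use the series fit and put $\eta_0=(nt_0^d)^{-1/2}$. At $j\ge1$ use the fit corresponding to the smallest entry of
$$\eta_j=\min\Big\{\delta_j^{\bar\sigma},\ (n\delta_jt_j^d)^{-1/2},\ \inf_\tau B_j(\tau)\Big\}.$$
The third entry is present only if $\epsilon\le1$, and $\tau$ is chosen to attain it within a factor of two. Proposition 1 and Lemmas 2 and 3 give $E\|\hat F_j-F_j\|\lesssim\delta_j\eta_j$.

**Lemma 4.** *Let $\bar w_n=w_n$ if $s>d/2$, and $\bar w_n=n^{-s/(2s+d)}$ otherwise. Then $\sum_j\eta_j\lesssim r_n$ and $\sum_j\delta_j\eta_j\lesssim\bar w_n$.*

*Proof.* Consider the first sum. The term $\eta_0$ is $O(n^{-s/(2s+d)})$. Scales $\delta<\bar\Delta$ contribute $O(\bar\Delta^{\bar\sigma})$ by the first entry. At the other scales put $\lambda=\bar\Delta/\delta\le1$, so that
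$$\epsilon^{1/4}=\bar\Delta^{\bar\sigma}\lambda^{(s+d)/(4s)}\le1.$$
If $s>d/2$, then $\eta_j\le B_j(\tau_0)\le2\epsilon^{1/4}$, and the sum is geometric. If $s\le d/2$, the choice $\tau=\lambda^\zeta$ gives
$$\eta_j\lesssim\bar\Delta^{\bar\sigma}\Big\{\lambda^{\zeta(s-\bar\kappa/2)-\bar\sigma}+\lambda^{[1+d/s-\zeta(d-2s)]/4}\sqrt{\log(e/\lambda)}\Big\}.$$
Some $\zeta>0$ makes both exponents positive provided that
$$\bar\kappa(s-1)(d-2s)<(s+d)(2s-\bar\kappa).$$
This simplifies to $\bar\kappa(d+3-2s)<2(s+d)$, which follows from (12). The first sum is therefore $O(r_n)$.

For the second sum, the series entry gives
$$\delta\eta_j\lesssim(\delta/n)^{s/(2s+d)}+n^{-1/2}\delta^{(1-d)/2}, \tag{16}$$
and the last term can be dropped when $t_j<c_0\delta$.

Suppose $s>d/2$. Over $\delta\ge\Delta_d$, (16) sums to $O(w_n)$, because $n^{-1/2}\Delta_d^{(1-d)/2}=\Delta_d^{1+\sigma_d}$. When $d=1$ the last term sums to $O(n^{-1/2}\log n)$, which is also $O(w_n)$. For $\delta<\Delta_d$ use $\eta_j\lesssim\epsilon^{1/4}$, which is trivial when $\epsilon>1$. Since $\delta\epsilon^{1/4}=n^{-1/4}\delta^{(3-d/s)/4}$ has a positive exponent in $\delta$, these scales contribute $O(\Delta_d^{1+\sigma_d})$.

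Suppose $s\le d/2$. Scales with $t_j<c_0\delta$ contribute $O(n^{-s/(2s+d)})$ by (16). The others have $\delta\lesssim n^{-1/(2s+d-1)}$. There the choice $\tau=\tau_0$, or the first entry if $\epsilon>1$, gives
$$\delta\eta_j\lesssim\delta\epsilon^{s/(2s+d)}\sqrt{\log n}=(\delta/n)^{s/(2s+d)}\sqrt{\log n}.$$
These terms sum to $o(n^{-s/(2s+d)})$. ∎

### C.4 Conclusion

*Theorem 1.* By its spectral support, $\partial_yF_j=(k_{\delta_j/2})'*_yF_j$. Hence $E\|\hat f-f\|\lesssim\sum_j\eta_j$.

Next, either $t_j=c_0\delta_j$, or $\delta_j\eta_j\le t_j^s$ by the series entry. So (4) and (13) give
$$E\|\hat J-J\|_{\mathcal X}\lesssim\sum_j(\eta_j+t_j^{s-1})\lesssim r_n.$$
Considering separately the cases $\hat f\le f/2$ and $\hat f>f/2$ shows that
$$f\,|\hat v_n-v|\lesssim|\hat J-J|+|\hat f-f|.$$
Integration over $[-\Lambda,\Lambda]\times\mathcal X$ gives the upper bound.

*Theorem 2.* Projection onto a closed convex set is a contraction, so $E\|\tilde F-F\|\lesssim\bar w_n$.

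If $\alpha\in\mathcal A$ and $\hat q(\alpha,x)\notin I_x$, then $|\hat q-q|\ge\alpha_0/(2\bar f)$. Since $\int_0^1|\hat q-q|\,d\alpha=\int|\tilde F-F|\,dy$, such pairs $(\alpha,x)$ contribute $O(\bar w_n)$ to the risk.

For the remaining pairs put $V=(f,J)$. By (2) and Assumption 4, almost everywhere,
$$|\hat\theta_n-\nabla_xq|\lesssim(f|\hat v_n-v|)(\hat q,x)+|V(\hat q,x)-V(q,x)|.$$
The first term has expected integral $O(r_n)$, because $\tilde F$ has a bounded density.

For the second, write $V=\sum_jV_j$ according to (4), absorbing $k$ into $V_0$. Let $\sigma'=\sigma_{\min(\kappa,2)}$, so that $0<\sigma'\le1-1/s$. Apply Proposition 1 with exponent $\min(\kappa,2)<2s$, and (13) with $\hat F_j=0$ and $t=c_0\delta_j$. Together with the spectral support in $y$, these give
$$\|V_j\|_{\mathcal X}+\delta_j\|\partial_yV_j\|_{\mathcal X}\lesssim\delta_j^{\sigma'}.$$
The set of $\alpha$ for which $y$ lies between $\hat q$ and $q$ has measure $|\tilde F-F|(y|x)$. Consequently,
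$$\int_0^1|V_j(\hat q,x)-V_j(q,x)|\,d\alpha\le\min\Big\{2\bar f\int_{-\Lambda}^{\Lambda}|V_j|\,dy,\ \int|\partial_yV_j|\,|\tilde F-F|\,dy\Big\}.$$
By Cauchy–Schwarz, the second term has expected integral at most
$$C\sum_j\min\{\delta_j^{\sigma'},\ \delta_j^{\sigma'-1}\bar w_n\}\lesssim\bar w_n^{\sigma'}.$$

This proves the claim for $\kappa\le2$. For $\kappa>2$ it suffices to show $\bar w_n^{1-1/s}\lesssim r_n$. That is immediate if $s\le d/2$. If $s>d/2$, then $(1+\sigma_d)(1-1/s)\ge\sigma_d$, and $\Delta_d^{\sigma_d}\le\Delta_\kappa^{\sigma_\kappa}$. ∎

## D Proofs of Theorems 1 and 2: Lower bounds

### D.1 Preliminaries

The design is uniform throughout. The models are indexed by vectors $\vartheta$ with coordinates in $[-1,1]$. Give them the prior density $\pi(\vartheta)=\prod_i\cos^2(\pi\vartheta_i/2)$, familiar from the van Trees inequality [Gill and Levit 1995].

For a vector $u$ with Euclidean norm $|u|\le1/4$, put $\pi_u(\vartheta)=\min\{\pi(\vartheta),\pi(\vartheta+u)\}$. The Hellinger distance between $\pi$ and its translate is at most $\pi|u|/2<1/2$, so $\int\pi_u\ge1/2$.

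Suppose the laws of one observation at $\vartheta$ and $\vartheta+u$ always have squared Hellinger distance $O(1/n)$. The total variation distance between the sample laws is then bounded away from one. Integrating the two-point inequality against $\pi_u$ gives, for any real target $T$ and any estimator $\hat T$,
$$\int E_\vartheta|\hat T-T(\vartheta)|\,\pi(\vartheta)\,d\vartheta\gtrsim\int|T(\vartheta+u)-T(\vartheta)|\,\pi_u(\vartheta)\,d\vartheta. \tag{17}$$
Below, $u$ depends on the evaluation point but the prior does not. The resulting pointwise bounds can therefore be integrated.

Let $A$ have a symmetric, compactly supported density $\rho$ with $\sqrt\rho$ smooth. Choose it equal to a constant $\rho_0$ on $[-Y_0-5,Y_0+5]$, with $2\rho_0Y_0>1-\alpha_0$. This is possible for large $Y_0$. Call $\{|y|\le Y_0+1\}$ the *window*.

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $[0,1]^d$ and to $z_1$ near $[2,3]^d$. Fix $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(w)=w+2$ on $[-1,2]$ and with vanishing moments of orders $0,\dots,d$. A small constant $c>0$ is chosen below. Constants written $C$ do not depend on it.

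### D.2 Two populations

*The location population.* Let $h_0=n^{-1/(2s+d)}$. Let $B$ be uniform on $[-1/(2d),1/(2d)]^d$ and independent of $A$. Set
$$M(x)=A+B\cdot x+m_\vartheta(x),\qquad m_\vartheta(x)=ch_0^s\sum_{i\in\mathbb Z^d}\vartheta_i\,\chi(x/h_0-i),$$
keeping the terms that meet the unit cube. Assumptions 1 and 2 hold with exponent $d$. In the window,
$$F=\tfrac12+\rho_0(y-m_\vartheta(x)),\qquad v=\nabla m_\vartheta.$$
Changing one coordinate of $\vartheta$ by $1/4$ has squared Hellinger cost $O(h_0^{2s+d})=O(1/n)$.

*The packet population with parameters $(\delta,\kappa)$.* Here $\delta\to0$ with $n$. Put $h=\delta^{1/s}$, $R=h/\delta$ and $N_0=\lceil R^{\kappa/d}\rceil$. The set of slopes is
$$\mathcal B=(2dN_0)^{-1}\{-N_0,\dots,N_0\}^d,\qquad N=|\mathcal B|\asymp R^\kappa=\delta^{-2\sigma_\kappa}.$$
Its spacing is at least $1/(4dR)$. For $b\in\mathcal B$ define
$$\Xi_b(z,w)=\sum_{i,p}\vartheta_{bip}\,\chi(z-i)\,\varphi(w-p),$$
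where $i\in\{0,\dots,\lfloor1/h\rfloor\}^d$ and $p$ runs over the integers with $|p|\delta\le Y_0+3$. The supports have bounded overlap. For small $c$, the map $w\mapsto w+c\,\Xi_b(z,w)$ therefore has a smooth increasing inverse $\Phi_b(z,\cdot)$. The function $\Phi_b(z,w)-w$ and its derivatives of each order are uniformly bounded.

Let $W$ be uniform on the unit $L^2$ ball of trigonometric polynomials of degree at most $\ell$ in each variable. Let $b$ be uniform on $\mathcal B$, with $A$, $W$ and $b$ independent. Set
$$M(x)=b\cdot x+\delta\,\tilde M(x/h),\qquad \tilde M(z)=\Phi_b\big(z,\,A/\delta+W(z)\big).$$
Assumption 1 holds because $\delta h^{-s}=1$.

To check Assumption 2, note that the law of $W$ is translation invariant. The map from $W$ to $(D^\beta W(0))_{1\le|\beta|\le\ell}$ is onto, as the functions $\prod_i\sin^{\beta_i}z_i$ show. So the derivatives of orders $0,\dots,\ell$ of $A/\delta+W$ at any point have joint density at most $C\delta$. Composition with $\Phi_b$ acts on this vector by a triangular bijection with diagonal entries $\partial_w\Phi_b\ge1/2$. Given $b$, the derivatives of $\tilde M$ thus have joint density at most $C\delta$, and those of positive order are bounded.

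Let $\nu$ be the uniform law on the resulting box for $H(x)$. At most $C(1+Nr^d)$ slopes in $\mathcal B$ lie within $r+C/R$ of a given point. For $r\le1$, the probability in Assumption 2 is therefore at most
$$C|I|\,\nu(D)\min\{1,(rR)^d\}\,(N^{-1}+r^d)\le C|I|\,\nu(D)\,r^\kappa.$$
For $r>1$ the bound $C|I|\nu(D)$ suffices.

Since $b$ and $W$ have mean zero, in the window
$$F(y|x)=\frac12+\rho_0y+\frac{c\rho_0\delta}{N}\sum_{b\in\mathcal B}\Xi_b\Big(\frac xh,\frac{y-b\cdot x}{\delta}\Big). \tag{18}$$

Assumptions 1 and 2 are preserved by mixing. For small $c$ and large $n$, every mixture of these populations has $f\ge\rho_0/2$ in the window and $I_x\subset[-Y_0,Y_0]$. All models used below therefore belong to $\mathcal P_+$ when $\Lambda$ is large. In the window, $F$ is smooth and $v=-\nabla_xF/f$.

### D.3 Perturbing the packets through a point

Fix $x\in\mathcal X$ and $|y_0|\le Y_0$. For each $b\in\mathcal B$ with $b_1\ge1/(4d)$, select the index
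$$\big(b,\ \lfloor x/h\rfloor,\ \lfloor(y_0-b\cdot x)/\delta\rfloor\big).$$
At least $N/6$ indices are selected. Let $u=u(y_0,x)$ equal $N^{-1/2}/4$ on them and zero elsewhere, so that $|u|\le1/4$.

Call a population a *background* if in the window its distribution function is $\frac12+\rho_0y+e(y,x)$, where
$$e=o(1),\qquad |\nabla_{(y,x)}e|\le Cc,\qquad |\partial_y\nabla_{(y,x)}e|\le Cc/\delta.$$
Location populations are backgrounds. So are packet populations that have scale at least $\delta$ or zero coefficients.

**Lemma 5.** *For small $c$, replacing $\vartheta$ by $\vartheta+u$ in a packet population has the following effects, whenever both vectors are admissible.*

*(a) The squared Hellinger cost for one observation is $O(\delta^{1+d/s+4\sigma_\kappa})$. This remains true after mixing with any fixed population.*

*(b) $F$ is unchanged near $(y,x)$ if $|y-y_0|>C\delta$.*

*(c) In an equal mixture with a background, $v_1(y_0,x)$ changes by at least a constant multiple of $\delta^{\sigma_\kappa}$.*

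*(d) In that mixture, let $y_0$ be the $\alpha$-quantile at $x$ when $\vartheta=0$, with $\alpha\in\mathcal A$. Then $q(\alpha,x)$ and $\partial_{x_1}q(\alpha,x)$ change by at least constant multiples of $\delta^{1+\sigma_\kappa}$ and $\delta^{\sigma_\kappa}$, respectively.*

*Proof.* Part (b) follows from the compact support of $\varphi$.

For (a), the change in $f$ is supported in the window, where $f\ge\rho_0/2$. It therefore suffices to bound its squared $L^2$ norm. By (18) and Plancherel's theorem in $y$, that norm is at most
$$C\,\frac{h^d\delta}{N^2}\int|\widehat{\varphi'}(\omega)|^2\int\chi(z)^2\Big|\sum_b\tilde u_b(\omega)\,e^{-\mathrm i\omega Rb\cdot z}\Big|^2dz\,d\omega,$$
where the $\tilde u_b(\omega)$ are the selected coordinates of $u$ multiplied by phases. The points $Rb$ are $1/(4d)$-separated. By Schur's test, the inner integral is at most
$$|u|^2\max_b\sum_{b'}\big|\widehat{\chi^2}(\omega R(b-b'))\big|\le C(1+|\omega|^{-d}).$$
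The vanishing moments of $\varphi$ make the outer integral finite. Finally, $h^d\delta/N^2\asymp\delta^{1+d/s+4\sigma_\kappa}$. Mixing cannot increase the cost, because squared Hellinger distance is jointly convex.

For (c) and (d), the mixture satisfies $f\asymp1$, $|v|\le Cc$ and $|\partial_yv|\le Cc/\delta$ in the window. Take $|y-y_0|\le Cc\delta$. For small $c$, all selected packets have $\chi=1$ near $x$, $\varphi'=1$ and $1\le\varphi\le4$. With $\gamma=cN^{-1/2}$, the changes at $(y,x)$ therefore satisfy
$$\mathrm dF\asymp\delta\gamma,\qquad \mathrm df\asymp\gamma,\qquad \mathrm dJ_1\ge\mathrm df/(4d),$$
with constants independent of $c$. It follows that
$$\mathrm dv_1=\frac{\mathrm dJ_1-v_1\,\mathrm df}{f+\mathrm df}\ge\gamma/C,$$
which proves (c).

For every admissible $\vartheta$, the packets contribute at most $Cc\delta$ to $F$. In (d), both quantiles thus lie within $Cc\delta$ of $y_0$, and they differ by an amount of exact order $\delta\gamma$. By (2), the change in $\partial_{x_1}q$ is at least $\gamma/C-(Cc/\delta)\,C\delta\gamma$. This is at least $\gamma/(2C)$ for small $c$. ∎

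### D.4 Conclusion

Fix $c$. Each bound below holds at every $x\in\mathcal X$, and at every $|y_0|\le Y_0$ or $\alpha\in\mathcal A$.

*The first term of $r_n$.* Use the location population and shift the coordinate $i=\lfloor x/h_0\rfloor-(2,\dots,2)$ by $1/4$. Both $v_1$ and $\partial_{x_1}q$ change by $ch_0^{s-1}/4$. Inequality (17) gives the bound $n^{-(s-1)/(2s+d)}$.

*The second term of $r_n$.* Mix the packet population $(\Delta_\kappa,\kappa)$ equally with a location population having zero coefficients. By Lemma 5(a), the cost of the shift is $O(1/n)$. Parts (c) and (d), with (17), give the bound $\Delta_\kappa^{\sigma_\kappa}$ for both targets. This includes $\kappa=0$. Since $f\ge\rho_0/2$ in the window, integration completes the proof of Theorem 1.

*The term $w_n^{\sigma_\kappa}$.* Let $w$ be either summand of $w_n$. Take an equal mixture of two populations.

- The first is a packet population $(\delta,\kappa)$ with coefficients $\vartheta$, where $\delta=c_1w$ and $c_1$ is small.
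- The second has coefficients $\vartheta'$. It is the location population if $w=h_0^s$, and the packet population $(\Delta_d,d)$ if $w=\Delta_d^{1+\sigma_d}$.

In both cases the second population is a background for the first. Fix $(\alpha,x)$. Write $q(\vartheta,\vartheta')$ for the quantile and $T(\vartheta,\vartheta')$ for its derivative in $x_1$.

There is a shift $u'$ of $\vartheta'$, depending only on $(\alpha,x)$, with $|u'|\le1/4$, cost $O(1/n)$ and
$$|q(0,\vartheta'+u')-q(0,\vartheta')|\ge c_2w.$$
For the location population, shift the coordinate $\lfloor x/h_0\rfloor$ by $1/4$. For the packet population, apply Lemma 5(a) and (d), with the first population at $\vartheta=0$ as background. The constant $c_2>0$ does not depend on $c_1$.

Now fix $\vartheta'$ with $\pi_{u'}(\vartheta')>0$. Let $u$ be the shift of $\vartheta$ associated with $y_0=q(0,\vartheta')$. By Lemma 5(d),
$$|T(\vartheta+u,\vartheta')-T(\vartheta,\vartheta')|\gtrsim\delta^{\sigma_\kappa}.$$
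On the other hand, $q(\vartheta,\vartheta'+u')$ is at distance at least $c_2w-Cc\delta$ from $y_0$. For small $c_1$, Lemma 5(b) therefore gives
$$T(\vartheta+u,\vartheta'+u')=T(\vartheta,\vartheta'+u').$$

Put $\Gamma(\vartheta)=|T(\vartheta,\vartheta'+u')-T(\vartheta,\vartheta')|$. The last two displays imply $\Gamma(\vartheta)+\Gamma(\vartheta+u)\gtrsim\delta^{\sigma_\kappa}$. Integrating against $\pi_u$ yields
$$\int\Gamma(\vartheta)\,\pi(\vartheta)\,d\vartheta\gtrsim\delta^{\sigma_\kappa}.$$
This step uses only the prior, so $\vartheta$ and $\vartheta+u$ need not be hard to distinguish.

Finally, apply (17) to the parameter $(\vartheta,\vartheta')$ with the shift $(0,u')$. The Bayes risk at $(\alpha,x)$ is at least a constant multiple of $\delta^{\sigma_\kappa}\asymp w^{\sigma_\kappa}$. Integrating over $\mathcal A\times\mathcal X$ and taking the largest of the four bounds proves Theorem 2. ∎
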